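# Local Minima in the Continuous Threshold Expectile Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective function of continuous threshold expectile regression is not convex in the threshold. This article determines how many local minima it has and where they lie. The population objective has no spurious stationary point when there are no additional covariates, or when they satisfy a linearity condition. The sample objective does not inherit this property, however large the sample. Its number of local minima converges in distribution to a nondegenerate variable with an explicit mean, and the minima all lie within $O_P(1/n)$ of one another. The number of solutions of the estimating equations has a zero-modified geometric limit law whose mean is always one. In particular, the equations have no solution with a positive limiting probability, in which case the usual linearization algorithm cannot converge. We give a formula for this probability and show that it tends to $1/2$ as the threshold effect weakens. We also find the limiting probability that the estimated threshold equals an observed covariate value. A bisection method returns the exact estimator, with probability tending to one, from about $\log_2 n$ linear expectile fits.

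**Keywords:** Expectile regression; Threshold; Local minima; Compound Poisson process; Bisection

## 1. Introduction

Expectile regression (Newey and Powell, 1987) describes a conditional distribution through asymmetrically weighted least squares. Zhang and Li (2017a) extended it to a response whose expectile is a bent line with an unknown threshold, and proved that their estimator is asymptotically normal at rate $\sqrt n$. Corresponding results for mean and quantile regression include those of Hinkley (1969), Feder (1975), Li et al. (2011) and Hansen (2017).

In all these models the objective is non-convex in the threshold, and this governs how they are fitted. Zhang and Li (2017a) use a grid search. A widely used alternative is the iterative linearization of Muggeo (2003). Zhang and Li (2017b) adapted it to rank regression, and Zhong et al. (2022) combined it with bootstrap restarts to escape local minima in quantile regression. For least squares, Hudson (1966) observed that the fitted threshold is either an observed covariate value or the crossing point of two separately fitted lines.

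However, the existing theory does not say how non-convex the objective is. Do the local minima disappear in large samples, or multiply? Which of Hudson's two cases occurs? Does the linearization have a fixed point? The corners of the objective are negligible at the scale $n^{-1/2}$, so asymptotic normality gives no answer. To our knowledge these questions have not been answered even for least squares.

The closest result in spirit is that of Reeds (1985), who found a Poisson limit for the number of false maxima of the Cauchy location likelihood. Those maxima are caused by remote observations, whereas the minima studied here form a tight cluster. Compound Poisson processes at the scale $1/n$ are familiar from discontinuous threshold models (Chan, 1993), where they describe the objective near the true threshold. Here one describes the derivative of the objective near the estimated threshold.

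This article makes three contributions. First, we show that the population objective is unimodal in the threshold under a simple condition. Second, we obtain limit laws for the number of sample local minima, the number of solutions of the estimating equations, and the type of the global minimizer. Third, we deduce that linearization fails with a computable positive probability, while bisection followed by a short scan is exact with probability tending to one.

Section 2 states the results, and Section 3 evaluates them in examples. Section 4 discusses extensions. The regularity conditions and all proofs are in the Appendix.

## 2. Methodology

### 2.1. Model

Fix $\tau\in(0,1)$, and write $\omega(u)=|\tau-I(u\le0)|$, $\psi(u)=\omega(u)u$ and $\rho(u)=\omega(u)u^2$. We observe $n$ independent copies of $(Y,X,Z)$, with $X\in\mathbb R$ and $Z\in\mathbb R^p$, satisfying

$$Y=\beta_0+\beta_1X+\beta_2(X-t_0)_++\gamma^\top Z+e,\qquad E\{\psi(e)\mid X,Z\}=0,\qquad\beta_2\ne0. \tag{1}$$

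The covariate $X$ has density $f$, and $t_0$ is interior to a compact interval $\mathcal T$. Put

$$V(t)=(1,X,(X-t)_+,Z^\top)^\top,\qquad U(t)=(V(t)^\top,I(X>t))^\top .$$

The parameter is $\theta=(\xi^\top,t)^\top$. Its true value $\theta_0$ has $\xi_0=(\beta_0,\beta_1,\beta_2,\gamma^\top)^\top$.

### 2.2. Estimation procedure

The sample and population profile objectives are

$$Q_n(t)=\min_\xi\sum_{i=1}^n\rho\{Y_i-\xi^\top V_i(t)\},\qquad Q(t)=\min_\xi E\rho\{Y-\xi^\top V(t)\}.$$

Denote the minimizers by $\hat\xi(t)$ and $\xi(t)$, and their third coordinates by $\hat\beta_2(t)$ and $\beta_2(t)$. The estimator $\hat t$ minimizes $Q_n$ over $\mathcal T$. Define

$$\Psi_n(\theta)=\sum_{i=1}^n\psi\{Y_i-\xi^\top V_i(t)\}U_i(t).$$

At $\hat\theta(t)=(\hat\xi(t)^\top,t)^\top$, every coordinate of $\Psi_n$ vanishes except possibly the last, which we call $D_n(t)$. The solutions of the estimating equations $\Psi_n(\theta)=0$ thus correspond to the zeros of $D_n$.

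A *cell* is a maximal interval of values of $t$ on which all the indicators $I(X_i>t)$ are constant. The function $D_n$ is continuous on each cell. The function $Q_n$ is continuous, and by the envelope theorem its right derivative is

$$Q_n'(t+)=2\hat\beta_2(t)D_n(t). \tag{2}$$

The linearization method fits the linear expectile regression of $Y_i$ on $U_i(t)$. If $\check\beta_2$ and $\check d$ are the coefficients of $(X-t)_+$ and $I(X>t)$, it makes the update

$$t\longmapsto t-\check d/\check\beta_2. \tag{3}$$

### 2.3. Asymptotic properties

We begin with the population objective, under the following condition.

**(U)** For every $b\in\mathbb R^p$, the conditional $\tau$-expectile of $e+b^\top Z$ given $X$ is affine in $X$.

Condition (U) is automatic when there is no $Z$, whatever the design and the heteroscedasticity. It also holds if $(e,Z)$ is independent of $X$, or if $\tau=1/2$ and $E(Z\mid X)$ is affine.

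**Theorem 2.1.** *Assume (A1)–(A4) in the Appendix. Under (U), $(t-t_0)Q'(t)>0$ for all $t\in\mathcal T\setminus\{t_0\}$. Without (U), $Q$ can have arbitrarily many local minima, even with $p=1$.*

To describe the sample objective, let

$$\kappa=\min_bE\big[\omega(e)\{I(X>t_0)-b^\top V(t_0)\}^2\big],\qquad c=\frac{|\beta_2|\kappa}{f(t_0)} .$$

Let $J,J_1,J_2,\dots$ be independent, each with the law of $-\operatorname{sgn}(\beta_2)\psi(e)$ given $X=t_0$, so that $EJ=0$. For an independent Poisson process $\Pi$ of unit rate, define

$$L(u)=cu+\sum_{j\le\Pi(u)}J_j,\qquad u\ge0,$$

$$q=P\{L(u)=0\text{ for some }u>0\},\qquad\alpha=P\Big\{\int_0^uL(s)\,ds\ge0\text{ for all }u>0\Big\}.$$

Let $N_n$ be the number of local minimizers of $Q_n$ on $\mathcal T$, and let $K_n$ be the number of zeros of $D_n$ on $\mathcal T$.

**Theorem 2.2.** *Assume (A1)–(A5) in the Appendix. Then $0<\alpha^2\le1-q<1$, and $(N_n,K_n)$ converges in distribution to a pair $(N,K)$. Moreover:*

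*(i) All local minimizers lie within $O_P(1/n)$ of $\hat t$, and*

$$EN=1+\frac{\tau f(t_0)E(e_+\mid X=t_0)}{|\beta_2|\kappa}.$$

*(ii) $P(K=0)=q$ and $P(K=k)=(1-q)^2q^{k-1}$ for $k\ge1$. In particular, $EK=1$.*

*(iii) With probability tending to one $\hat t$ is unique, and*

$$P\big(\hat t\in\{X_1,\dots,X_n\}\big)\to1-\alpha^2,\qquad P\{D_n(\hat t)=0\}\to\alpha^2 .$$

Condition (A5) says that $Q$ has no stationary point other than $t_0$. It follows from (U), and it always holds when $\mathcal T$ is a small enough neighborhood of $t_0$.

The theorem comes from a balance between two effects. Across a typical cell $D_n$ changes by an amount of order one, and at each observation it jumps by an amount of order one. It can therefore cross zero several times, or jump over zero without touching it. The main difficulty in the proof is that the location of these crossings depends on the observations that produce the jumps.

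The next result evaluates $q$. Let $\phi$ be the characteristic function of $J$.

**Theorem 2.3.** *Under (A1)–(A4),*

$$\frac q{1-q}=\frac c\pi\int_0^\infty\operatorname{Re}\frac1{1-\phi(s)-ics}\,ds. \tag{4}$$

*If $c\to0$ with the law of $J$ fixed, then $q\to1/2$ and $\alpha\to0$.*

Thus, letting first $n\to\infty$ and then $\beta_2\to0$, the estimated threshold is almost always an observation, and the estimating equations are solvable half of the time. The constant $1/2$ does not depend on $\tau$, the design or the error law.

### 2.4. Computing the estimator

**Corollary 2.4.** *Assume (A1)–(A5). With probability tending to $q$, there is no starting value from which iteration (3) converges to a point of $\mathcal T$. With probability tending to $1-\alpha^2$, $\hat t$ is not a fixed point of (3).*

Restarting cannot remove this obstruction, although an implementation with step control or a stopping tolerance may still terminate. The issue is computational, since all local minimizers have the same first-order limit law by Theorem 2.2(i). Their clustering also suggests the following method.

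> **Algorithm 1.** Let $x_1<\dots<x_M$ be the observed values of $X$ in $\mathcal T$, and choose an integer $k\ge1$.
>
> 1. Set $j_0=1$ and $j_1=M$. While $j_1-j_0>1$, evaluate (2) at $x_j$, where $j=\lfloor(j_0+j_1)/2\rfloor$. Set $j_0=j$ if the value is negative, and $j_1=j$ otherwise.
> 2. For each $j$ with $|j-j_0|\le k$, record $x_j$. Also record its image under (3) if that lies in $\mathcal T$.
> 3. Return the recorded point with the smallest value of $Q_n$.

**Theorem 2.5.** *Algorithm 1 uses at most $\lceil\log_2n\rceil+6k+3$ linear expectile fits. Under (A1)–(A5), if $k=k_n\to\infty$ arbitrarily slowly, it returns exactly $\hat t$ with probability tending to one.*

## 3. Examples

Suppose that $e=\varepsilon-\nu_\tau$, where $\varepsilon$ is independent of $(X,Z)$ and has $\tau$-expectile $\nu_\tau$. Then $\kappa=\kappa_0E\omega(e)$, where $\kappa_0$ is defined as $\kappa$ with unit weights. Put $d=|\beta_2|\kappa_0/f(t_0)$.

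### 3.1. The size of the threshold effect

If $X$ is uniform and independent of $Z$, then $\kappa_0=F(1-F)/4$ with $F=P(X\le t_0)$. In the first simulation design of Zhang and Li (2017a), $X\sim U(-2,4)$ and $t_0=1.5$, so $d=35|\beta_2|/96$. Table 1 gives the limits for standard normal errors at $\tau=1/2$, with (4) evaluated by quadrature.

*Table 1. Mean of the limiting number of local minima, and limiting probability that the estimating equations have no solution.*

| $\lvert\beta_2\rvert$ | 2 | 1 | 0.5 | $\to0$ |
|---|---|---|---|---|
| $EN$ | 1.55 | 2.09 | 3.19 | $\infty$ |
| $q$ | 0.32 | 0.41 | 0.46 | 0.50 |

Even for the largest effect in that study, the equations have no solution in about a third of large samples. For Laplace errors of unit scale and $\tau=1/2$, the substitution $x=s-1/s$ in (4), after rescaling $J$ to unit scale, gives $q=1/(1+\sqrt{1+4d^2})$.

### 3.2. The expectile level

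Let $m_+=E(e\mid e>0)$ and $m_-=E(-e\mid e\le0)$. Since $\tau Ee_+=(1-\tau)E(-e)_+$, Theorem 2.2(i) becomes

$$EN=1+\frac1d\cdot\frac{m_+m_-}{m_++m_-}.$$

For errors unbounded above, $m_-\to\infty$ as $\tau\to1$, so the mean excess $m_+$ determines the behavior. The mean $EN$ tends to $1$ for normal errors, to $1+1/d$ for unit Laplace errors, and to infinity for $t_4$ errors.

## 4. Concluding Remarks

Under (U), the non-convexity of the threshold objective produces local minima only in a cluster spanning $O_P(1)$ observations. The cluster is too small to affect first-order inference, but it determines whether equation-solving algorithms can converge.

Two extensions remain open. The first is to let $\beta_2$ shrink with $n$, down to the null model. The second is to allow several thresholds, where the local problems would be coupled.

## Appendix

**Regularity conditions.** Let $P_x$ be the conditional law of $(e,Z)$ given $X=x$, and let $d_{TV}$ denote total variation distance.

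- **(A1)** $X$ and $f$ are bounded, and $f(t_0)>0$.
- **(A2)** Given $(X,Z)$, the error $e$ has a density. This density, $E(e^2\mid X,Z)$ and $E(\exp|Z|\mid X)$ are uniformly bounded.
- **(A3)** $E\{U(t)U(t)^\top\}$ is nonsingular for every $t\in\mathcal T$.
- **(A4)** $|f(x)-f(t_0)|+d_{TV}(P_x,P_{t_0})=O(|x-t_0|)$ as $x\to t_0$. The conditional statements in (1) and (A2) hold also at $x=t_0$.
- **(A5)** $Q'(t)\ne0$ for $t\in\mathcal T\setminus\{t_0\}$.

We use four standard facts.

- **(F1)** Suppose a centered law with variance $v\in(0,\infty)$ has a nonzero absolutely continuous component. Then its $m$-fold convolution is at total variation distance $o(1)$ from $N(0,mv)$ (Prokhorov, 1952).
- **(F2)** $d_{TV}\{\mathrm{Bin}(m,\lambda),\mathrm{Poisson}(m\lambda)\}\le\lambda$ (Barbour and Hall, 1984).
- **(F3)** If the cycle length of a regenerative process has a density and a finite mean, the marginal laws of the process converge in total variation (Asmussen, 2003, Section VI.1).
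- **(F4)** A centered random walk $S_m$ with finite variance satisfies $\sum_mP(|S_m|>\epsilon m)<\infty$ for every $\epsilon>0$ (Hsu and Robbins, 1947).

Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ if necessary, we assume $\beta_2>0$. This leaves $Q_n$, $c$ and the law of $J$ unchanged. We write $\tilde O_P(a_n)$ for $O_P(a_n\log^Cn)$ with some constant $C$, and "w.h.p." for "with probability tending to one".

Put $U_i=U_i(t_0)$, $H=E\{\omega(e_1)U_1U_1^\top\}$ and $B=\operatorname{diag}(1,\dots,1,-\beta_2)$. Let $\iota$ be the last unit vector in $\mathbb R^{p+4}$. Let $\ell=(-b^\top,1)^\top$, where $b$ attains the minimum defining $\kappa$. Then $\kappa>0$ by (A3), and

$$\ell^\top\iota=1,\qquad-\ell^\top HB=\beta_2\kappa\,\iota^\top. \tag{5}$$

**Lemma A.1.** *Let $D(t)=E[\psi\{Y-\xi(t)^\top V(t)\}I(X>t)]$. Under (A1)–(A4), $\xi(t)$ is Lipschitz, $Q'(t)=2\beta_2(t)D(t)$ is continuous, and $D(t)=\beta_2\kappa(t-t_0)+o(|t-t_0|)$. Furthermore,*

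$$\sup_{\mathcal T}|\hat\xi(t)-\xi(t)|+\sup_{\mathcal T}|n^{-1}D_n(t)-D(t)|=O_P(n^{-1/2}).$$

*Proof.* The difference quotients of $\psi$ lie in $[\min(\tau,1-\tau),1]$. By (A3), compactness and the uniform law of large numbers, the population Gram matrices of $U(t)$ are uniformly positive definite, and w.h.p. so are the sample ones. Both averaged objectives are therefore uniformly strongly convex in $\xi$. The distance from any $\xi$ to the minimizer is then at most a constant times the norm of the gradient at $\xi$.

Applying this at $\xi=0$ and at $\xi=\xi(t')$ shows that $\xi(t)$ is bounded and Lipschitz. The envelope theorem gives $Q'$. Since $E\psi(e)U(t)=0$, dominated convergence gives $D(t)\iota=-HB(\theta-\theta_0)+o(|t-t_0|)$ at $\theta=(\xi(t)^\top,t)^\top$. The expansion of $D$ follows from (5).

As $t$ ranges over an interval of length $\delta$, each coordinate of $\psi\{Y-\xi(t)^\top V(t)\}U(t)$ stays in a bracket of $L^2$ size $O(\sqrt\delta)$. These functions thus form a Donsker class (van der Vaart, 1998, Theorem 19.5). The gradient bound now gives the rate for $\hat\xi$, and the Lipschitz property of $\psi$ gives the rate for $D_n$. ∎

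**Proof of Theorem 2.1.** Fix $t\ne t_0$ and let $h(x)=E[\psi\{Y-\xi(t)^\top V(t)\}\mid X=x]$. By (U) and the strict monotonicity of $\psi$, $h$ has the same sign as

$$g(x)=a_0+a_1x+\beta_2(x-t_0)_+-\beta_2(t)(x-t)_+$$

for some $a_0,a_1$. Since $g$ has a corner at $t_0$ and $f>0$ near $t_0$, $g(X)$ is not almost surely zero. The normal equations make $h(X)$ orthogonal to $1$, $X$ and $(X-t)_+$.

We use a sign argument familiar from approximation theory. Suppose that on an interval $\mathcal I$ the function $g$ changes sign at most once, and $h$ is orthogonal to all affine functions. Then $g(X)=0$ almost surely on $\{X\in\mathcal I\}$. Indeed, for a suitable $s$, the variable $(X-s)h(X)I(X\in\mathcal I)$ has constant sign and mean zero.

Suppose that $D(t)=0$. Then $h$ is orthogonal to the affine functions on each side of $t$ separately, and both sides have positive probability by (A3). On the side not containing $t_0$, $g$ is affine, so it vanishes identically. On the other side, $g$ starts from $g(t)=0$ and has one corner, so it changes sign at most once. Hence $g(X)=0$ almost surely, a contradiction.

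Suppose next that $\beta_2(t)=0$, so that $g$ is convex. By the sign argument, $g$ must change sign twice. Thus $g<0$ on an interval $(s_1,s_2)$ and $g>0$ outside its closure. Let $w(x)$ be $(x-t)_+$ minus its affine interpolant at $s_1,s_2$. Convexity gives $wg\ge0$, while $Ew(X)h(X)=0$. Hence $w(X)=0$ almost surely, contrary to (A3).

It follows that $Q'(t)\ne0$. Its sign is as stated because $t_0$ minimizes $Q$.

For the second assertion take $\tau=1/2$, $X\sim U(0,1)$, $\mathcal T=[1/4,3/4]$ and $t_0=1/2$. Let $R_t$ be the residual of $(X-t)_+$ after projection on $1$ and $X$. Choose a smooth $\chi$ supported in $(1/2,3/4)$ with $k+1$ sign changes. Set $Z=R_{t_0}+\epsilon W$ and $W=\chi''(X)+\eta$, where $\eta$ and $e$ are standard normal and $X,\eta,e$ are independent. Conditions (A1)–(A4) hold.

Integration by parts shows that $W$ is orthogonal to $1$ and $X$, and that $EWR_t=\chi(t)$. The partial covariance of $R_t$ and $R_{t_0}$ given $Z$ is therefore $-\epsilon\chi(t)+O(\epsilon^2)$. For small $\epsilon$ it changes sign at least $k+1$ times. Now $Q(t)$ is a constant minus a positive continuous multiple of the square of this partial covariance. Hence $Q$ has at least $k$ local minima. ∎

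**Lemma A.2.** *Let $r_n=n^{-1/2}\log^2n$ and $C_n(t)=\sum_i\psi(e_i)I(X_i>t)$. Uniformly over $\theta,\theta'$ within distance $r_n$ of $\theta_0$,*

$$\Psi_n(\theta)-\Psi_n(\theta')=-nHB(\theta-\theta')+\{C_n(t)-C_n(t')\}\iota+\tilde O_P(n^{1/2})|\theta-\theta'|+\tilde O_P(n^{-1/2}).$$

*The last term is absent when $t$ and $t'$ lie in the same cell.*

*Proof.* By (A2), $\max_i|Z_i|\le2\log n$ w.h.p. On this event $\Delta_i(\theta)=\xi^\top V_i(t)-\xi_0^\top V_i(t_0)$ has Lipschitz constant at most $C\log n$ and vanishes at $\theta_0$. With $\psi_i(\theta)=\psi\{e_i-\Delta_i(\theta)\}$, the left side equals

$$\sum_i\{\psi_i(\theta)-\psi_i(\theta')\}U_i(t)+\sum_i\psi_i(\theta')\{U_i(t)-U_i(t')\}. \tag{6}$$

There are $\tilde O_P(n^{1/2})$ indices with $|X_i-t_0|\le r_n$ or $|e_i|\le Cr_n\log n$. They contribute $\tilde O_P(n^{1/2})|\theta-\theta'|$ to the first sum. For every other index, $U_i(t)=U_i+O(r_n)$ and

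$$\psi_i(\theta)-\psi_i(\theta')=-\omega(e_i)U_i^\top B(\theta-\theta')+O(r_n)|\theta-\theta'|.$$

The sum of $\omega(e_i)U_iU_i^\top$ over these other indices is $nH+\tilde O_P(n^{1/2})$. The first sum in (6) is thus $-nHB(\theta-\theta')+\tilde O_P(n^{1/2})|\theta-\theta'|$.

The second sum has only two nonzero coordinates. Its third coordinate is $-\int_{t'}^t\sum_i\psi_i(\theta')I(X_i>s)\,ds$. Kolmogorov's inequality, conditionally on the $X_i$, gives $\sup_s|C_n(s)|=O_P(n^{1/2})$. This coordinate is therefore $\tilde O_P(n^{1/2})|t-t'|$.

Its last coordinate differs from $C_n(t)-C_n(t')$ by at most $Cr_n\log n$ times the number of indicators that change between $t'$ and $t$. W.h.p. each interval $(j/n,(j+1)/n]$ contains at most $\log n$ observations. The number of changes is then at most $(2+n|t-t'|)\log n$, and it is zero within a cell. ∎

The next lemma separates the location of the crossings from the observations that cause them.

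**Lemma A.3.** *Assume (A1)–(A5), and let $T_n=2f(t_0)n^{1/3}$. There are random variables $s_n$ and $A_n$ such that, with*

$$t_n(u)=s_n+\frac u{nf(t_0)},\qquad L_n(u)=cu-\sum_{s_n<X_i\le t_n(u)}\psi(e_i),\qquad0\le u\le T_n,$$

*the following statements hold.*

*(i) W.h.p., $\hat\beta_2>0$ on $\mathcal T$, $D_n<-1$ for $t\le s_n$, and $D_n>1$ for $t\ge t_n(T_n)$. Between these points $D_n$ is w.h.p. strictly increasing on each cell, and $\hat\beta_2=\beta_2+o_P(1)$ uniformly.*

*(ii) $\sup_{u\le T_n}|D_n\{t_n(u)\}-L_n(u)+A_n|=o_P(1)$, and $A_n/T_n\to c/2$ in probability.*

*(iii) The law of $(A_n,L_n)$ is at total variation distance $o(1)$ from the product of the law of $A_n$ and the law of $L$ on $[0,T_n]$.*

*Proof. Step 1: localization.* By (A5) and Lemma A.1, both $\beta_2(t)$ and $D(t)/(t-t_0)$ are bounded below by a positive constant. Let $I_n=\{t:|t-t_0|\le n^{-1/2}\log n\}$. W.h.p., $\hat\beta_2>0$ on $\mathcal T$, and outside $I_n$ the function $D_n$ has the sign of $t-t_0$ and modulus above one. Also $|\hat\theta(t)-\theta_0|\le r_n$ throughout $I_n$, w.h.p.

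Define a point that uses only the observations outside $I_n$:

$$\tilde\theta=(\tilde\xi^\top,\tilde t)^\top=\theta_0+(nHB)^{-1}\sum_{X_i\notin I_n}\psi(e_i)U_i=\theta_0+O_P(n^{-1/2}).$$

By Kolmogorov's inequality, $\sum_{X_i\in I_n}\psi(e_i)U_i$ and $\sup_{I_n}|C_n(t)-C_n(t_0)|$ are $\tilde O_P(n^{1/4})$. Lemma A.2 with $\theta'=\theta_0$ gives, uniformly on $I_n$,

$$D_n(t)\iota=-nHB\{\hat\theta(t)-\tilde\theta\}+\tilde O_P(n^{1/4}).$$

Multiplying by $\ell^\top$, and separately taking the first $p+3$ rows, we obtain

$$D_n(t)=n\beta_2\kappa(t-\tilde t)+\tilde O_P(n^{1/4}),\qquad|\hat\xi(t)-\tilde\xi|\le C|t-\tilde t|+\tilde O_P(n^{-3/4}). \tag{7}$$

Set $s_n=\tilde t-n^{-2/3}$, so that $t_n(T_n)=\tilde t+n^{-2/3}$. The sign statements in (i) follow from (7).

For $t,t'\in I_n$ in one cell, apply Lemma A.2 to $\hat\theta(t)$ and $\hat\theta(t')$. The first $p+3$ rows give $|\hat\xi(t)-\hat\xi(t')|=O_P(1)|t-t'|$. Then (5) gives $D_n(t)-D_n(t')=n\beta_2\kappa(t-t')\{1+o_P(1)\}$ uniformly. This proves (i).

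*Step 2: representation.* Consider the nested windows

$$W_n=(s_n,s_n+2n^{-2/3}],\qquad W_n^+=(s_n,s_n+n^{-3/5}].$$

They are determined by the observations outside $I_n$, and w.h.p. both lie in $I_n$. We work on that event. Let $\mathcal G_n$ be generated by the observations outside $I_n$ together with those in $I_n\setminus W_n^+$, including their indices. Given $\mathcal G_n$, the $m$ remaining observations are independent, with the original law conditioned on $X\in W_n^+$. Binomial variance bounds and (A4) give

$$m=f(t_0)n^{2/5}\{1+O_P(n^{-1/5})\}. \tag{8}$$

Let $\theta^*=(\tilde\xi^\top,s_n)^\top$. By (7), $\hat\theta(t)-\theta^*=O_P(n^{-2/3})$ on the closure of $W_n$. Lemma A.2 and (5) give

$$D_n\{t_n(u)\}=\ell^\top\Psi_n(\theta^*)+L_n(u)+\tilde O_P(n^{-1/6}).$$

An observation in $W_n^+$ contributes $\zeta_i+\tilde O_P(n^{-1/2})(1+|e_i|)$ to $\ell^\top\Psi_n(\theta^*)$, uniformly in $i$, where

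$$\zeta_i=\psi(e_i)\,(1,t_0,0,Z_i^\top,1)\ell .$$

These errors sum to $\tilde O_P(n^{-1/10})$. The other observations contribute a $\mathcal G_n$-measurable amount $b_n$. Taking $A_n=-b_n-\sum_{X_i\in W_n^+}\zeta_i$ proves the first part of (ii). The second part follows from (7) at $t=s_n$.

*Step 3: independence.* By (A4), the conditional law of an observation $(X,e,Z)$ in $W_n^+$ is within $O(n^{-1/2}\log n)$ of $\mathrm{Uniform}(W_n^+)\otimes P_{t_0}$ in total variation. By (8), we may use this product law for all $m$ observations at a total cost of $o_P(1)$.

The number $m'$ of observations in $W_n$ is then $\mathrm{Bin}(m,\lambda_n)$ with $\lambda_n=2n^{-1/15}$. Moreover, $m\lambda_n-T_n=O_P(n^{2/15})=o_P(T_n^{1/2})$. Two Poisson laws with means $\mu,\mu'$ are within $|\sqrt\mu-\sqrt{\mu'}|$ in total variation, by the Hellinger bound. With (F2), this shows that the law of $m'$ is within $o_P(1)$ of $\mathrm{Poisson}(T_n)$. Hence the law of $L_n$ given $\mathcal G_n$ is within $o_P(1)$ of that of $L$ on $[0,T_n]$.

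Under $P_{t_0}$ the $\zeta_i$ are centered with a finite variance $v$. If $v=0$, then $A_n=-b_n$ and (iii) follows. If $v>0$, their law has a nonzero absolutely continuous component, because $e$ has a density given $Z$.

Now condition on $\mathcal G_n$ and on the observations in $W_n$. The sum of the $\zeta_i$ over $W_n$ is then fixed, and it is $O_P(n^{1/6})=o_P(m^{1/2})$. The remaining sum has $m-m'=m\{1+o_P(1)\}$ independent terms. By (F1), the conditional law of $A_n$ is within $o_P(1)$ of $N(-b_n,mv)$. This last law depends only on $\mathcal G_n$, which proves (iii). ∎

For $a>0$, let $\Lambda_a(u)=\int_0^u\{L(s)-a\}\,ds$, and let $\mathcal M(a)$ be its set of local minimizers. Almost surely no value of $L$ just before or after a jump equals $a$. Thus $\mathcal M(a)$ consists of the solutions of $L(u)=a$ and the times of upward jumps across $a$. It is finite because $L(u)/u\to c$.

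Let $N(a)=|\mathcal M(a)|$. For any real $a$, let $K(a)=\#\{u>0:L(u)=a\}$. Let $G(a)$ indicate that a solution of $L(u)=a$ minimizes $\Lambda_a$ globally.

**Lemma A.4.** *Let $\sigma_a=\inf\{u:L(u)>a\}$. As $a\to\infty$, the path $L(\sigma_a+\cdot)-a$ converges in total variation. Consequently $(N(a),K(a),G(a))$ has a limit $(N,K,G)$ in total variation. The law of $K$ is as in Theorem 2.2(ii), and*

$$EN=1+EJ_+/c,\qquad P(G=1)=\alpha^2 .$$

*For the limiting path, the global minimizer is almost surely unique.*

*Proof.* Since $\inf L>-\infty$, and the first jump can be arbitrarily late, $L$ stays positive on $(0,\infty)$ with positive probability. Hence $\alpha>0$ and $q<1$. Since $P(J<0)>0$, we also have $q>0$.

Apply (F4) at integer times and Chebyshev's inequality to the remaining increment. This gives $\int_0^\infty P\{|L(u)-cu|>\epsilon u\}\,du<\infty$ for every $\epsilon>0$. It follows that $E\sigma_a\le C(1+a)$ and that, as $b\to\infty$,

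$$E\int_0^\infty\big|I\{0\le L(u)\le b\}-I(u\le b/c)\big|\,du=o(b). \tag{9}$$

*Convergence.* Let $u_1$ be the first jump time, and let $\eta$ be the first time $u\ge u_1$ with $L(u)\ge cu_1$. Then $E\eta<\infty$ by the bound on $E\sigma_a$, and $EL(\eta)=cE\eta$ by Wald's identity. The variable $L(\eta)$ has a density, being $cu_1$ plus an independent variable.

At time $\eta$ the process is at its running maximum. The overshoot $O_a=L(\sigma_a)-a$ is therefore regenerative in $a$, with cycle length $L(\eta)$. It converges in total variation by (F3), and so does the shifted path, by the strong Markov property. Since $\sigma_a$ is the first point of $\mathcal M(a)$, the variables $N(a),K(a),G(a)$ are fixed functionals of that path.

*Counts.* The strong Markov property gives $P\{K(a)\ge k\}=P\{K(a)\ge1\}q^{k-1}$. Since $L$ has slope $c$ between jumps, its expected occupation measure has density

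$$g(y)=\frac{EK(y)}c\le\frac1{c(1-q)} .$$

Jumps occur at unit rate. So for any real $y$, the expected number of upward crossings of $y$ at positive times is

$$cg(y)+\int_0^\infty g(y-z)P(J>z)\,dz. \tag{10}$$

This is bounded in $y$. The conditional means of $N(a)$ and $K(a)$ given $O_a$ are thus bounded functions of $O_a$, and so $EN(a)\to EN$ and $EK(a)\to EK$.

In particular $g(a)$ converges, and its limit is $1/c$ by (9). Hence $EK=1$, which forces $P(K\ge1)=1-q$ and gives the law of $K$. Dominated convergence in (10) gives $EN=1+EJ_+/c$.

*The global minimizer.* The function $a\mapsto\min_u\Lambda_a(u)$ is concave, and every minimizer $u$ provides a supergradient $-u$. For each path the minimizer is therefore unique except at countably many $a$. By Fubini's theorem it is almost surely unique for almost every $a$. This property passes to the total variation limit.

The final step follows an idea used for the Burgers equation (Sinai, 1992; Bertoin, 1998). Let $\mathcal E_u$ be the event that $u$ minimizes $\Lambda_{L(u)}$. It is the intersection of the events

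$$\int_0^r\{L(u+s)-L(u)\}\,ds\ge0\ \ \text{for all } r>0,\qquad\int_0^r\{L(u)-L(u-s)\}\,ds\ge0\ \ \text{for all } r\le u .$$

These are independent. The first has probability $\alpha$. By time reversal, the probability of the second decreases to $\alpha$ as $u\to\infty$. Changing variables between jumps and using (9), we get

$$\int_0^bP\{G(a)=1\}\,da=c\,E\int_0^\infty I\{0\le L(u)\le b\}I(\mathcal E_u)\,du=\alpha^2b+o(b).$$

Thus $P(G=1)=\alpha^2$. Since $G=1$ implies $K\ge1$, also $\alpha^2\le1-q$. ∎

**Proof of Theorem 2.2.** By Lemma A.3(iii), limiting probabilities of events defined by $(A_n,L_n)$ may be computed with $L_n$ replaced by a copy of $L$ independent of $A_n$. By Lemma A.3(ii), both $A_n$ and $\inf_{u\ge T_n}L(u)-A_n$ tend to infinity in probability. Lemma A.4 therefore applies at the level $A_n$, and truncation at $T_n$ has no effect w.h.p.

Total variation convergence of the shifted path shows that the following quantities are $O_P(1)$:

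- the diameter of $\mathcal M(A_n)$;
- the number of jumps, and the supremum of $|L_n-A_n|$, on the convex hull of $\mathcal M(A_n)$;
- the reciprocal of the gap between the two smallest values of $\Lambda_{A_n}$ on $\mathcal M(A_n)$, taken to be zero if there is only one point.

In addition, for every $a$, the expected number of jumps that start or end within $\delta$ of $a$ is at most $4\delta\sup g$. So the values of $L_n-A_n$ at all ends of cells are bounded away from zero in probability.

By Lemma A.3(ii), w.h.p. $D_n\circ t_n$ and $L_n-A_n$ then have the same nonzero sign at each end of each cell. Both are continuous and strictly increasing on cells. They therefore have zeros in the same cells, and jump upward across zero at the same observations.

By (2) and Lemma A.3(i), the local minimizers of $Q_n$ thus correspond one to one with the points of $\mathcal M(A_n)$, and zeros correspond to zeros. Corresponding points differ by $o_P(1)$ on the $u$ scale. This gives the convergence of $(N_n,K_n)$, and parts (i) and (ii), since $EJ_+=\tau E(e_+\mid X=t_0)$.

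Finally, for $u,u'$ corresponding to any two local minimizers, integration of (2) gives

$$\frac{nf(t_0)}{2\beta_2}\big[Q_n\{t_n(u)\}-Q_n\{t_n(u')\}\big]=\Lambda_{A_n}(u)-\Lambda_{A_n}(u')+o_P(1).$$

By the gap bound, w.h.p. $\hat t$ is unique and corresponds to the global minimizer of $\Lambda_{A_n}$. If $G(A_n)=1$, it is a zero of $D_n$ and not an observation. Otherwise it is an observation and not a zero. This proves (iii). ∎

**Proof of Theorem 2.3.** Let $S_k=J_1+\dots+J_k$. The process $L$ vanishes between its $k$th and $(k+1)$th jumps exactly when $S_k<0$ and $\Pi(-S_k/c)=k$, up to a null event. Thus $q/(1-q)=EK(0)$ is the increasing limit, as $\epsilon\downarrow0$, of

$$R_\epsilon=\sum_{k\ge1}Ew_k(-S_k/c),\qquad w_k(u)=\exp\{-(1+\epsilon)u\}\frac{u^k}{k!}I(u>0).$$

Fourier inversion gives $Ew_k(-S_k/c)=\frac c{2\pi}\int_{\mathbb R}\phi(s)^k(1+\epsilon-ics)^{-k-1}\,ds$. Put $\Phi(s)=1-\phi(s)-ics$. Summing the absolutely convergent series and taking real parts, we obtain

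$$R_\epsilon=\frac c{2\pi}\int_{\mathbb R}\frac{\epsilon+\operatorname{Re}\Phi}{|\epsilon+\Phi|^2}\,ds-\frac12 .$$

We have $\Phi(s)\sim-ics$ at zero and at infinity, and $\operatorname{Re}\Phi(s)>0$ for $s\ne0$. Hence $|\epsilon+\Phi|^2\ge\epsilon^2+C^{-1}s^2$. After the substitution $s=\epsilon x$, dominated convergence shows that the term with numerator $\epsilon$ tends to $1/2$. The other term increases to the right side of (4). This proves (4).

Now write $a=1-\operatorname{Re}\phi$ and $b=\operatorname{Im}\phi$, so that the integrand in (4) is $a/\{a^2+(b+cs)^2\}$. The variable $J$ is centered, has a density, and has a finite variance $\sigma^2$. Therefore $a\asymp\min(s^2,1)$ and $|b|\le Ca$. The integrand is then at most $Ca/(a^2+c^2s^2)$, with $C$ independent of $c$.

On $(0,1)$ substitute $s=cx$, and use $a\sim\sigma^2s^2/2$ and $b=o(s^2)$. On $(1,\infty)$ substitute $s=x/c$, and use $\phi(s)\to0$. Dominated convergence gives, as $c\to0$,

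$$\frac q{1-q}\to\frac1\pi\int_0^\infty\frac{\sigma^2/2}{1+\sigma^4x^2/4}\,dx+\frac1\pi\int_0^\infty\frac{dx}{1+x^2}=1 .$$

Finally, as $c\downarrow0$, the event defining $\alpha$ decreases to the same event for the driftless process. By Donsker's theorem and the portmanteau theorem, the probability of that event is at most the probability that integrated Brownian motion stays nonnegative on $[0,1]$. This is zero by symmetry and Blumenthal's zero–one law. ∎

**Proof of Corollary 2.4.** The regression on $U(t)$ fits separate lines on the two sides of $t$, with a common coefficient of $Z$. The update (3) is the crossing point of these lines. It depends only on the cell of $t$, so it takes finitely many values. A convergent sequence of iterates is therefore eventually constant, at a point where $\check d=0$.

W.h.p. all fits on $\mathcal T$ are unique and $\hat\beta_2\ne0$. The fixed points in $\mathcal T$ are then exactly the zeros of $D_n$. Parts (ii) and (iii) of Theorem 2.2 give the result. ∎

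**Proof of Theorem 2.5.** Step 1 uses at most $\lceil\log_2n\rceil$ fits. Steps 2 and 3 use at most three fits for each of $2k+1$ indices.

By Lemma A.3 and the proof of Theorem 2.2, w.h.p. the derivative (2) is negative at $x_1$, positive at $x_M$, and nonzero at every $x_j$. Bisection preserves the two signs, so it ends with a local minimizer in $(x_{j_0},x_{j_0+1}]$. Only $O_P(1)$ observations lie between that minimizer and $\hat t$. Hence w.h.p. $\hat t\in[x_j,x_{j+1})$ for some $j$ with $|j-j_0|\le k_n$.

Either $\hat t=x_j$, or $\hat t$ is a fixed point of (3) in the cell of $x_j$, and so equals the image of $x_j$. In both cases it is recorded in Step 2 and returned in Step 3. ∎
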